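\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\h}[1]{\boldsymbol{#1}}
\newcommand{\ha}{\h{a}}
\newcommand{\hb}{\h{b}}
\newcommand{\hc}{\h{c}}
\newcommand{\hh}{\h{h}}
\newcommand{\hx}{\h{x}}
\newcommand{\hz}{\h{z}}
\newcommand{\hA}{\h{A}}
\newcommand{\hB}{\h{B}}
\newcommand{\hG}{\h{G}}
\newcommand{\hJ}{\h{J}}
\newcommand{\hW}{\h{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\textbf{A Short Proof of the Central Limit Theorem for\\ Multi-linear Tensor Autoregressive Models}}
\author{Claude}
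\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time series of tensors can be modeled by an autoregression whose coefficients are sums of Kronecker products. The main theorem of Li and Xiao (2021) states that the least squares estimators of the Kronecker factors are asymptotically normal. We give a short, self-contained proof for any number of modes, lags and terms. It writes the normal equations as one exact linear system and uses two elementary facts about tensor decompositions. These facts are proved under Kruskal's condition, as the theorem requires, whereas the original proof assumes linearly independent factors. The argument also shows that the estimator exists with probability tending to one, corrects the covariance formula for matrix series with several terms, and extends to maximum likelihood.
\end{abstract}

\section{Introduction}

Observations in economics and finance are often classified in several ways at once, so that each time point yields a tensor. The tensor autoregressive model (TenAR) of \cite{lx} assigns a small coefficient matrix to each classification, and allows several lags and several terms per lag. Inference on these matrices rests on Theorem~1 of that paper, the central limit theorem for the least squares estimator (LSE).

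\cite{cxy} proved the theorem for matrix series with one lag and one term. \cite{hrw} studied joint inference on the coefficients and covariances of matrix autoregressions. \cite{vds} used minimum distance estimation for tensor models with one term per lag. \cite{wzl} applied the theory of \cite{shapiro} to a coefficient tensor of low Tucker rank. For the factors of the multi-term model, the only proof we know is that of \cite{lx}. It has three parts: a uniform bound on the loss that gives a preliminary rate, a rank computation for a Hessian that transfers this rate to the factors, and a block by block expansion of the normal equations with permutation matrices. The second part is a local argument, and it assumes that the factors in every mode are linearly independent. The theorem itself assumes only the weaker condition of \cite{kruskal}.

Kruskal's uniqueness theorem has a literature of its own. \cite{sb} extended it to higher orders by merging modes, and \cite{rhodes} proved it by projecting away selected terms. \cite{dd}, \cite{bss} and \cite{bl} gave proofs based on the low rank contractions of the tensor; the last paper also shows that rank and border rank agree. \cite{sivan} found a polynomial time decomposition algorithm. Estimation needs more than uniqueness, because the terms of a convergent sequence of low rank tensors can diverge \citep{dsl}. \cite{bcv} proved stability among decompositions assumed to be bounded, and \cite{ed} gave conditions for best approximations to exist near a low rank tensor.

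In this paper we show that consistency alone turns the normal equations into the central limit theorem, through the exact identity \eqref{exact}. No preliminary rate for the factors, remainder estimate or block computation is needed. Consistency follows from a counting argument (Proposition~\ref{stable}). The Hessian computation is replaced by the evaluation of one linear functional (Proposition~\ref{jac}). Beyond linear algebra and elementary probability, we use only the ergodic theorem and the martingale central limit theorem. Kruskal's theorem is not used; it is a special case of Proposition~\ref{stable}.

Several of our tools are borrowed. Adding the gradients of identifying constraints to a singular information matrix goes back to \cite{silvey}. The merging of modes and Lemma~\ref{sep}(b) are from \cite{sb}, and the rank bound \eqref{syl} is Kruskal's. Our choice of contractions, and the idea of counting them, appear for exact decompositions in Section~3 of \cite{bl}, which is the closest earlier argument. What we add there is a short way to carry the count through a limit, with no bound on the terms and no permutation lemma.

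Section~\ref{sec:model} describes the model and states the two propositions. Section~\ref{sec:est} defines the estimators, and Section~\ref{sec:asym} gives their limit theorems. Section~\ref{sec:con} concludes. The Appendix contains the proofs.

\section{Tensor Autoregressive Models}\label{sec:model}

\subsection{Model and notations}

We write $\circ$, $\otimes$ and $\times_k$ for the outer, Kronecker and mode-$k$ products, a prime for the transpose, and $[R]=\{1,\ldots,R\}$. The order $K\ge2$ and the dimensions $d_1,\ldots,d_K$ are fixed, and $d=d_1\cdots d_K$. The TenAR($p$) model for $\cX_t\in\mathbb R^{d_1\times\cdots\times d_K}$ is
\begin{equation}\label{model}
\cX_t=\sum_{i=1}^p\sum_{r=1}^{R_i}\cX_{t-i}\times_1\hA_1^{(ir)}\times_2\cdots\times_K\hA_K^{(ir)}+\cE_t,
\qquad \hA_k^{(ir)}\in\mathbb R^{d_k\times d_k}.
\end{equation}
Stack the vectors $\ha_k^{(ir)}=\vect(\hA_k^{(ir)})$ into $\theta_0$. A general parameter value is denoted by $\theta$, with blocks $\theta_k^{(ir)}$. Put $\h y_t=\vect(\cX_t)$, $\h e_t=\vect(\cE_t)$ and $\hz_t=(\h y_t',\ldots,\h y_{t-p+1}')'$. Then \eqref{model} reads
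\[
\h y_t=\Phi(\theta_0)\hz_{t-1}+\h e_t,\qquad
\Phi(\theta_0)=[\Phi^{(1)},\ldots,\Phi^{(p)}],\qquad
\Phi^{(i)}=\sum_{r=1}^{R_i}\hA_K^{(ir)}\otimes\cdots\otimes\hA_1^{(ir)},
\]
and the same formula defines the polynomial map $\theta\mapsto\Phi(\theta)$. The model is causal if $\det(\h I-\sum_i\Phi^{(i)}z^i)\ne0$ for $|z|\le1$. In that case $\cX_t$ denotes its stationary solution.

\subsection{Identifiability}

Fix a lag and drop the index $i$. A fixed rearrangement of entries turns $\Phi^{(i)}$ into the tensor
\[
\Psi=\sum_{r=1}^R\ha_1^{(r)}\circ\cdots\circ\ha_K^{(r)}.
\]
The Kruskal rank $\kappa_k$ is the largest integer such that every $\kappa_k$ of the vectors $\ha_k^{(1)},\ldots,\ha_k^{(R)}$ are linearly independent.

\begin{assumption}\label{id}
All $\hA_k^{(ir)}$ are nonzero, and each lag satisfies one of the following.
\begin{itemize}
\item[(i)] $K=2$, the vectors $\ha_k^{(1)},\ldots,\ha_k^{(R)}$ are orthogonal for $k=1,2$, and the $R$ nonzero singular values of $\Psi$ are distinct.
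\item[(ii)] $K\ge3$ and $\kappa_1+\cdots+\kappa_K\ge2R+K-1$.
\item[(iii)] $R=1$.
\end{itemize}
\end{assumption}

Cases (i) and (ii) are the standing conditions of \cite{lx}. Case (iii) is their one-term model, which (ii) formally leaves out.

The factors are normalized by $\theta\in\Theta:=\{\theta:g(\theta)=0\}$, where $g$ has the components
\begin{align}
&\tfrac12\big(\|\theta_k^{(ir)}\|^2-1\big), && k<K,\label{norm}\\
&\theta_k^{(ir)\prime}\theta_k^{(il)}, && r<l,\ k=1,2,\quad\text{included only when }K=2.\label{orth}
\end{align}
We take $\theta_0\in\Theta$. Every value of $\Phi$ is attained on $\Theta$, by rescaling if $K\ge3$ and by the singular value decomposition if $K=2$. A {\it relabeling} permutes the terms within each lag and changes the signs of an even number of factors in each term. The relabelings form a finite group of isometries that preserve $\Theta$ and $\Phi$. Let $\hJ(\theta)$ and $\hG(\theta)$ be the Jacobian matrices of $\vect\Phi$ and $g$, and write $\hJ=\hJ(\theta_0)$ and $\hG=\hG(\theta_0)$.

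\begin{proposition}\label{stable}
Under Assumption~\ref{id}, if $\theta_n\in\Theta$ and $\Phi(\theta_n)\to\Phi(\theta_0)$, then $\theta_n\to\theta_0$ after a suitable relabeling of each $\theta_n$.
\end{proposition}

\begin{proposition}\label{jac}
Under Assumption~\ref{id}, if $\hJ\hh=0$ and $\hG\hh=0$, then $\hh=0$.
\end{proposition}

\section{Estimation}\label{sec:est}

We index the sample as $\cX_{1-p},\ldots,\cX_T$, which does not affect any limit. The LSE $\hat\theta$ minimizes
\[
L(\theta)=\sum_{t=1}^T\|\h y_t-\Phi(\theta)\hz_{t-1}\|^2
\]
over $\Theta$. A covariance matrix is {\it separable} if it equals $\Sigma_K\otimes\cdots\otimes\Sigma_1$ with positive definite $d_k\times d_k$ factors. The maximum likelihood estimator (MLE) $(\tilde\theta,\tilde\Sigma)$ minimizes
\[
\ell(\theta,\Omega)=\log\det\Omega+\frac1T\sum_{t=1}^T\big(\h y_t-\Phi(\theta)\hz_{t-1}\big)'\Omega^{-1}\big(\h y_t-\Phi(\theta)\hz_{t-1}\big)
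\]
over $\theta\in\Theta$ and separable $\Omega$. Neither criterion distinguishes between relabelings. As is implicit in \cite{lx}, each estimator is therefore relabeled to be nearest to $\theta_0$. Any measurable choice of minimizer is allowed, and the estimator is defined arbitrarily when no minimizer exists.

\section{Asymptotics}\label{sec:asym}

\subsection{Asymptotics for the LSE}

Let $\h X_{t,(k)}$ be the mode-$k$ matricization of $\cX_t$, and let $\h Q_k$ be the permutation matrix with $\vect(\h X_{t,(k)})=\h Q_k\vect(\cX_t)$. Let $\Phi_k^{(ir)}$ be the product $\hA_K^{(ir)}\otimes\cdots\otimes\hA_1^{(ir)}$ with $\hA_k^{(ir)}$ left out. Form $\hW_t$ by stacking the blocks
\[
\Big(\big(\h X_{t+1-i,(k)}\Phi_k^{(ir)\prime}\big)\otimes\h I_{d_k}\Big)\h Q_k
\]
in the same order as the blocks of $\theta$. Put $\Sigma=\mathrm{Cov}(\h e_t)$ and $\h H=\mathbb E(\hW_t\hW_t')+\hG'\hG$.

\begin{theorem}\label{lse}
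Suppose that the model \eqref{model} is causal and satisfies Assumption~\ref{id}, and that the $\cE_t$ are IID and centered, with finite and nonsingular $\Sigma$. Then $\h H$ is nonsingular, the LSE exists with probability tending to one, and
\[
\sqrt T(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,\Xi_2),\qquad
\Xi_2=\h H^{-1}\,\mathbb E(\hW_t\Sigma\hW_t')\,\h H^{-1}.
\]
\end{theorem}

The gradient of \eqref{norm} at $\theta_0$ is the vector $\h\gamma_k^{(ir)}$ with $\ha_k^{(ir)}$ in block $(i,r,k)$ and zeros elsewhere. Hence $\hG'\hG=\sum_{i,r}\sum_{k<K}\h\gamma_k^{(ir)}\h\gamma_k^{(ir)\prime}$ if $K\ge3$ or if all $R_i=1$. In these cases Theorem~\ref{lse} is Theorem~1 of \cite{lx}, without their hypothesis that the $\hA_k^{(ir)}$ are nonsingular.

\begin{remark}
In the remaining case, $K=2$ with $R\ge2$ at some lag, the original covariance formula is undefined. At that lag take $\hh_1^{(1)}=\ha_1^{(2)}$ and $\hh_2^{(2)}=-\ha_2^{(1)}$, and let all other blocks of $\hh$ vanish. Then $\hJ\hh=0$ and $\hh$ is orthogonal to every $\h\gamma_k^{(ir)}$ with $k<K$. By \eqref{W} below, $\mathbb E(\hW_t\hW_t')+\sum\h\gamma\h\gamma'$ is singular. Including the gradients of \eqref{orth} in $\hG$ repairs the formula.
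\end{remark}

\subsection{Asymptotics for the MLE}

The same argument gives Theorem~2 of \cite{lx}, and normal errors are not required. Put $\tilde{\h H}=\mathbb E(\hW_t\Sigma^{-1}\hW_t')+\hG'\hG$.

\begin{theorem}\label{mle}
Suppose that the hypotheses of Theorem~\ref{lse} hold and that $\Sigma$ is separable. Then $\tilde{\h H}$ is nonsingular, the MLE exists with probability tending to one, and
\[
\sqrt T(\tilde\theta-\theta_0)\Rightarrow\mathcal N(0,\Xi_3),\qquad
\Xi_3=\tilde{\h H}^{-1}\,\mathbb E(\hW_t\Sigma^{-1}\hW_t')\,\tilde{\h H}^{-1}.
\]
\end{theorem}

\section{Conclusion}\label{sec:con}

The tensor structure enters the central limit theorem through two properties only. The normalized factors depend continuously on the coefficient matrix at its true value, and the parametrization has an injective derivative there. Both follow directly from the identifiability conditions, and the rest is linear regression. Our proof of continuity uses compactness and gives no explicit constants. It does not address the results of \cite{lx} on growing dimensions and model selection.

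\begin{thebibliography}{99}\small

\bibitem[Bhargava et~al.(2026)]{bss}
Bhargava, V., Schulman, L.~J. and Sivan, S. (2026). An algorithmic proof of Kruskal's tensor decomposition theorem. ECCC Report 2026/073.

\bibitem[Bhaskara et~al.(2014)]{bcv}
Bhaskara, A., Charikar, M. and Vijayaraghavan, A. (2014). Uniqueness of tensor decompositions with applications to polynomial identifiability. {\it Conference on Learning Theory}. arXiv:1304.8087.

\bibitem[Billingsley(1961)]{bill}
Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. {\it Proc. Amer. Math. Soc.} 12, 788--792.

\bibitem[Blomenhofer and Lovitz(2026)]{bl}
Blomenhofer, A.~T. and Lovitz, B. (2026). Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562.

\bibitem[Chen et~al.(2021)]{cxy}
Chen, R., Xiao, H. and Yang, D. (2021). Autoregressive models for matrix-valued time series. {\it J. Econometrics} 222, 539--560.

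\bibitem[de~Silva and Lim(2008)]{dsl}
de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. {\it SIAM J. Matrix Anal. Appl.} 30, 1084--1127.

\bibitem[Domanov and De~Lathauwer(2014)]{dd}
Domanov, I. and De Lathauwer, L. (2014). Canonical polyadic decomposition of third-order tensors: reduction to generalized eigenvalue decomposition. {\it SIAM J. Matrix Anal. Appl.} 35, 636--660.

\bibitem[Evert and De~Lathauwer(2021)]{ed}
Evert, E. and De Lathauwer, L. (2021). Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor. arXiv:2112.08283.

\bibitem[Hecq et~al.(2026)]{hrw}
Hecq, A., Ricardo, I. and Wilms, I. (2026). Impulse response inference for matrix autoregressions. arXiv:2610.05405.

\bibitem[Kruskal(1977)]{kruskal}
Kruskal, J.~B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. {\it Linear Algebra Appl.} 18, 95--138.

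\bibitem[Li and Xiao(2021)]{lx}
Li, Z. and Xiao, H. (2021). Multi-linear tensor autoregressive models. arXiv:2110.00928.

\bibitem[Rhodes(2010)]{rhodes}
Rhodes, J.~A. (2010). A concise proof of Kruskal's theorem on tensor decomposition. {\it Linear Algebra Appl.} 432, 1818--1824.

\bibitem[Shapiro(1986)]{shapiro}
Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. {\it J. Amer. Statist. Assoc.} 81, 142--149.

\bibitem[Sidiropoulos and Bro(2000)]{sb}
Sidiropoulos, N.~D. and Bro, R. (2000). On the uniqueness of multilinear decomposition of $N$-way arrays. {\it J. Chemometrics} 14, 229--239.

\bibitem[Silvey(1959)]{silvey}
Silvey, S.~D. (1959). The Lagrangian multiplier test. {\it Ann. Math. Statist.} 30, 389--407.

\bibitem[Sivan(2026)]{sivan}
Sivan, S. (2026). Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz--Petrov generalization. arXiv:2609.13693.

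\bibitem[Van~der Sluis(2026)]{vds}
Van der Sluis, B. (2026). Identification, estimation, and robust inference of structural autoregressions for multidimensional data. arXiv:2611.13169.

\bibitem[Wang et~al.(2021)]{wzl}
Wang, D., Zheng, Y. and Li, G. (2021). High-dimensional low-rank tensor autoregressive time series modeling. arXiv:2101.04276.

\end{thebibliography}

\appendix
\section{Some Basics}

The following lemma concerns one lag with nonzero factors.

\begin{lemma}\label{sep}
(a) If $N\subset[R]$, $r\notin N$ and $|N|\le\kappa_k-1$, there is a vector $\h f$ with $\h f'\ha_k^{(r)}=1$ and $\h f'\ha_k^{(l)}=0$ for all $l\in N$.

(b) The vectors $\ha_2^{(r)}\otimes\ha_1^{(r)}$, $r\in[R]$, have Kruskal rank at least $\min(\kappa_1+\kappa_2-1,R)$. If $\sum_k(\kappa_k-1)\ge R-1$, the $R$ terms of $\Psi$ are linearly independent.
\end{lemma}

\begin{proof}
Part (a) holds because the vectors involved are independent. For (b), fix $r$ and at most $\kappa_1+\kappa_2-2$ other indices. Divide these indices between the two modes and apply (a) in each. The functional $\h f_2\otimes\h f_1$ equals one on the $r$-th vector and zero on the others chosen, which proves the first claim. Dividing all $R-1$ other indices among the $K$ modes proves the second.
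\end{proof}

\section{Proofs of the Results}

\subsection{Proof of Proposition~\ref{stable}}

It suffices to show that every subsequence has a further subsequence along which the conclusion holds, so we pass to subsequences freely. Fix a lag, and let $\Psi_n\to\Psi$ be the tensors given by $\theta_n$.

In cases (i) and (iii), the first $K-1$ factors of each term are unit vectors, and the squared norms of the last factors sum to $\|\Psi_n\|_F^2$. So the factors are bounded, and any limit point is a normalized decomposition of $\Psi$. This is a singular value decomposition with distinct singular values, or a factorization of a nonzero rank-one tensor. Either is unique up to relabeling.

In case (ii) it is enough to show that the rank-one terms converge after reordering, since case (iii) then applies to each term. For this purpose we may merge modes. If $K\ge4$, number the modes so that $\kappa_1\le\cdots\le\kappa_K$ and merge the first two. By Lemma~\ref{sep}(b), either $\sum_k\kappa_k$ drops by at most one, or the new mode has Kruskal rank $R$ and $\kappa_3+\kappa_4\ge\kappa_1+\kappa_2\ge R+2$. In both cases (ii) holds for the $K-1$ modes. We may thus assume that
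\[
\Psi_n=\sum_{r=1}^R\ha_r^n\circ\hb_r^n\circ\hc_r^n\ \longrightarrow\ \Psi=\sum_{r=1}^R\ha_r\circ\hb_r\circ\hc_r ,
\]
where all $\ha$'s and $\hb$'s are unit vectors, and the Kruskal ranks for $\Psi$ satisfy $\kappa_a,\kappa_b\le\kappa_c$ and $\kappa_a+\kappa_b+\kappa_c\ge2R+2$. With $m=R-\kappa_c+1\ge1$, these inequalities give
\begin{equation}\label{kk}
\kappa_a+\kappa_b\ge R+m+1,\qquad 2m\le\kappa_a,\kappa_b\le R.
\end{equation}

\noindent{\bf Step 1: spans of $m$ factors converge.}
Define the contraction $\Psi(\hx)=\sum_r(\hc_r'\hx)\,\ha_r\hb_r'$, and $\Psi_n(\hx)$ likewise. Let $\supp(\hx)=\{r:\hc_r'\hx\ne0\}$. If this set has $w$ elements, Sylvester's rank inequality and \eqref{kk} give
\begin{equation}\label{syl}
\rank\Psi(\hx)\ge\min(w,\kappa_a)+\min(w,\kappa_b)-w\ge\min(w,m+1).
\end{equation}
The vectors orthogonal to $\kappa_c$ given $\hc_r$'s form a subspace of codimension $\kappa_c$. Let $V$ be a common complement of these finitely many subspaces. Then $\dim V=R-m+1$, and $|\supp(\hx)|\ge m$ for every nonzero $\hx\in V$.

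For each $m$-subset $S$ of $[R]$, choose a unit vector $\hx_S^n\in V$ orthogonal to the $R-m$ vectors $\hc_r^n$, $r\notin S$. We may assume that $\hx_S^n\to\hx_S$. The matrix $\Psi_n(\hx_S^n)$ contains only the terms in $S$, so its limit $\Psi(\hx_S)$ has rank at most $m$. By \eqref{syl}, the set
\[
\sigma(S):=\supp(\hx_S)
\]
has exactly $m$ elements and $\Psi(\hx_S)$ has rank exactly $m$. Hence $\Psi_n(\hx_S^n)$ also has rank $m$ for large $n$. When matrices converge without loss of rank, the orthogonal projections onto their column and row spaces converge. In this sense,
\begin{equation}\label{spans}
\spn\{\ha_r^n:r\in S\}\to\spn\{\ha_l:l\in\sigma(S)\},\qquad
\spn\{\hb_r^n:r\in S\}\to\spn\{\hb_l:l\in\sigma(S)\}.
\end{equation}

\noindent{\bf Step 2: $\sigma$ is injective.}
Suppose that $\sigma(S)=\sigma(U)=F$ with $S\ne U$, and fix $j\in F$. For large $n$ the vectors $\hx_S^n$ and $\hx_U^n$ are not proportional, since otherwise $\Psi_n(\hx_S^n)$ would have rank at most $|S\cap U|<m$. Their span therefore contains a unit vector $\hx^n$ orthogonal to $\hc_j$, and we may assume that $\hx^n\to\hx\in V$. The set $\supp(\hx)$ has at least $m$ elements and misses $j$, so it contains some $r\notin F$.

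By \eqref{kk}, the $R-m-1$ indices outside $F\cup\{r\}$ can be split into sets $N_a$ and $N_b$ of sizes at most $\kappa_a-m-1$ and $\kappa_b-m-1$. Lemma~\ref{sep}(a) gives $\h u$ and $\h v$ with
\[
\h u'\ha_r=\h v'\hb_r=1,\qquad \h u'\ha_l=0\ \ (l\in F\cup N_a),\qquad \h v'\hb_l=0\ \ (l\in F\cup N_b).
\]
Then $\h u'\Psi(\hx)\h v=\hc_r'\hx\ne0$. On the other hand, by \eqref{spans} there are $\h u_n\to\h u$ orthogonal to $\{\ha_l^n:l\in S\}$ and $\h v_n\to\h v$ orthogonal to $\{\hb_l^n:l\in U\}$. They satisfy $\h u_n'\Psi_n(\hx_S^n)=0$ and $\Psi_n(\hx_U^n)\h v_n=0$. By linearity $\h u_n'\Psi_n(\hx^n)\h v_n=0$, and letting $n\to\infty$ gives a contradiction.

\medskip
\noindent{\bf Step 3: single factors converge.}
Let $\mathcal S_r$ be the family of $m$-subsets that contain $r$. The families $\mathcal S_1,\ldots,\mathcal S_R$ have equal size, and they are distinct because $1\le m<R$. We may assume that $\ha_r^n$ and $\hb_r^n$ converge. By \eqref{spans}, for each $S\in\mathcal S_r$ the unit vector $\lim\ha_r^n$ is a linear combination of $\{\ha_l:l\in\sigma(S)\}$. Any two of these expansions together involve at most $2m\le\kappa_a$ vectors, so they coincide. If $\ha_j$ has a nonzero coefficient in this common expansion, then $\sigma(\mathcal S_r)\subseteq\mathcal S_j$, and Step~2 forces
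\[
\sigma(\mathcal S_r)=\mathcal S_j .
\]
This equation determines $j=\pi(r)$ uniquely, so $\ha_r^n\to\pm\ha_{\pi(r)}$. The map $\pi$ is a permutation because $\sigma$ is injective. The same argument gives $\hb_r^n\to\pm\hb_{\pi(r)}$ with the same $\pi$.

Reorder the terms and move the signs into $\hc_r^n$. The matrix $\h M_n$ with columns $\hb_r^n\otimes\ha_r^n$ now converges to the matrix with columns $\hb_r\otimes\ha_r$, which has full column rank by Lemma~\ref{sep}(b) and \eqref{kk}. The product $\h M_n[\hc_1^n,\ldots,\hc_R^n]'$ is a matricization of $\Psi_n$. Multiplying it by $(\h M_n'\h M_n)^{-1}\h M_n'$ shows that $\hc_r^n\to\hc_r$. \qed

\subsection{Proof of Proposition~\ref{jac}}

Fix a lag, and let $\hh_k^{(r)}$ be the corresponding blocks of $\hh$. The equation $\hJ\hh=0$ says that
\begin{equation}\label{tangent}
\sum_{r=1}^R\sum_{k=1}^K\ha_1^{(r)}\circ\cdots\circ\hh_k^{(r)}\circ\cdots\circ\ha_K^{(r)}=0 .
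\end{equation}

\noindent{\bf Cases (ii) and (iii).}
We first show that \eqref{tangent} alone makes each $\hh_k^{(r)}$ a multiple of $\ha_k^{(r)}$. Suppose this fails, say for $k=r=1$, and put $s=\max(\kappa_1-2,0)$. The vectors $\ha_1^{(r)}$ span a space of dimension at least $\kappa_1$. So we can number the other terms to make $\hh_1^{(1)},\ha_1^{(1)},\ldots,\ha_1^{(s+1)}$ independent. Cut the list
\[
2,3,\ldots,R,\ 2,3,\ldots,R
\]
into consecutive, possibly empty, pieces $N_1,\ldots,N_K$ with $|N_1|=s$ and $|N_k|\le\kappa_k-1$ for $k\ge2$. This is possible in case (ii) because $\sum_k(\kappa_k-1)-1\ge2R-2$, and in case (iii) because the list is empty. No piece is longer than $R-1$, so each $r\ge2$ lies in two different pieces.

Choose $\h f_k$ orthogonal to $\{\ha_k^{(r)}:r\in N_k\}$ such that
\[
\h f_1'\hh_1^{(1)}=1,\qquad \h f_1'\ha_1^{(1)}=0,\qquad \h f_k'\ha_k^{(1)}=1\quad(k\ge2).
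\]
Take the inner product of \eqref{tangent} with $\h f_1\circ\cdots\circ\h f_K$. A summand with $r\ge2$ contributes zero, because two of the factors $\ha_k^{(r)}$ are annihilated and only one factor has been replaced. A summand with $r=1$ and $k\ge2$ contributes zero because $\h f_1'\ha_1^{(1)}=0$. The remaining summand contributes one, which is a contradiction.

Now $\hG\hh=0$ gives $\ha_k^{(r)\prime}\hh_k^{(r)}=0$, and hence $\hh_k^{(r)}=0$, for $k<K$. What is left of \eqref{tangent} is a linear relation among the terms of $\Psi$. By Lemma~\ref{sep}(b), $\hh_K^{(r)}=0$ as well.

\medskip
\noindent{\bf Case (i).}
Let $\hA,\hB,\dot{\hA},\dot{\hB}$ have the columns $\ha_1^{(r)},\ha_2^{(r)},\hh_1^{(r)},\hh_2^{(r)}$ respectively. Then $\hA'\hA=\h I$, and $\h D=\hB'\hB$ is diagonal with distinct positive entries. The equation $\hG\hh=0$ says that $\h M=\hA'\dot{\hA}$ is skew-symmetric and that $\hB'\dot{\hB}+\dot{\hB}'\hB$ is diagonal. Equation \eqref{tangent} reads $\dot{\hA}\hB'+\hA\dot{\hB}'=0$, and multiplying by $\hA'$ gives $\dot{\hB}=\hB\h M$. Thus $\h D\h M-\h M\h D$ is diagonal, which forces $\h M=0$. Hence $\dot{\hB}=0$, and then $\dot{\hA}=0$. \qed

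\subsection{Proof of Theorem~\ref{lse}}

\noindent{\bf Sample moments.}
By causality, $\hz_t$ is stationary, ergodic and square integrable, and $\h e_t$ is independent of the past. The matrix $\Gamma=\mathbb E(\hz_t\hz_t')$ is positive definite. Indeed, if $\h v_i$ is the first nonzero block of $\h v$, then $\h v'\hz_t$ is $\h v_i'\h e_{t+1-i}$ plus an independent variable, so its variance is at least $\h v_i'\Sigma\h v_i>0$. The vectors $\hz_{t-1}\otimes\h e_t$ are stationary ergodic martingale differences with finite covariance $\Gamma\otimes\Sigma$. The sum of $T$ terms of any such sequence, divided by $\sqrt T$, is asymptotically normal with mean zero and the same covariance \citep{bill}. Together with the ergodic theorem, this gives
\begin{equation}\label{moments}
\hat\Gamma:=\frac1T\sum_{t=1}^T\hz_{t-1}\hz_{t-1}'\to\Gamma\ \text{ a.s.},\qquad
\h\xi_T:=\frac1{\sqrt T}\sum_{t=1}^T\hz_{t-1}\otimes\h e_t\Rightarrow\mathcal N(0,\Gamma\otimes\Sigma).
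\end{equation}

Differentiate $\Phi(\theta)\hz_t=(\hz_t'\otimes\h I_d)\vect\Phi(\theta)$ at $\theta_0$, moving $\hA_k^{(ir)}$ in a direction $\hB$. The result is the vectorization of the tensor whose mode-$k$ matricization is $\hB\h X_{t+1-i,(k)}\Phi_k^{(ir)\prime}$, namely $\h Q_k'\big((\Phi_k^{(ir)}\h X_{t+1-i,(k)}')\otimes\h I_{d_k}\big)\vect(\hB)$. Therefore
\begin{equation}\label{W}
\hW_t'=(\hz_t'\otimes\h I_d)\hJ,\qquad
\h H=\hJ'(\Gamma\otimes\h I_d)\hJ+\hG'\hG,\qquad
\mathbb E(\hW_t\Sigma\hW_t')=\hJ'(\Gamma\otimes\Sigma)\hJ .
\end{equation}
In particular, $\h H$ is positive definite by Proposition~\ref{jac}.

\medskip
\noindent{\bf Existence and consistency.}
With $\h\delta(\theta)=\vect\big(\Phi(\theta)-\Phi(\theta_0)\big)$, expanding the squares gives
\begin{equation}\label{quad}
L(\theta)-L(\theta_0)=T\,\h\delta(\theta)'(\hat\Gamma\otimes\h I_d)\h\delta(\theta)-2\sqrt T\,\h\delta(\theta)'\h\xi_T .
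\end{equation}
Once $\hat\Gamma$ is positive definite, every point of the nonempty closed set $C_T=\{\theta\in\Theta:L(\theta)\le L(\theta_0)\}$ therefore satisfies
\[
\|\h\delta(\theta)\|\le\frac{2\|\h\xi_T\|}{\sqrt T\,\lambda_{\min}(\hat\Gamma)}=o_p(1).
\]
Fix $\varepsilon>0$. By Proposition~\ref{stable}, with probability tending to one all of $C_T$ lies within $\varepsilon$ of the finite set of relabelings of $\theta_0$. On this event $C_T$ is compact, the minimum of $L$ is attained, and $\|\hat\theta-\theta_0\|\le\varepsilon$.

\medskip
\noindent{\bf Normality.}
Every value of $\Phi$ is attained on $\Theta$, so $\hat\theta$ is also an unconstrained minimizer of $L$. By \eqref{quad},
\[
\hJ(\hat\theta)'(\hat\Gamma\otimes\h I_d)\sqrt T\,\h\delta(\hat\theta)=\hJ(\hat\theta)'\h\xi_T .
\]
Let $\bar{\hJ}$ and $\bar{\hG}$ be the averages of $\hJ(\cdot)$ and $\hG(\cdot)$ over the segment from $\theta_0$ to $\hat\theta$. Then $\h\delta(\hat\theta)=\bar{\hJ}(\hat\theta-\theta_0)$ and $0=g(\hat\theta)-g(\theta_0)=\bar{\hG}(\hat\theta-\theta_0)$. Hence
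\begin{equation}\label{exact}
\Big[\hJ(\hat\theta)'(\hat\Gamma\otimes\h I_d)\bar{\hJ}+\bar{\hG}'\bar{\hG}\Big]\sqrt T(\hat\theta-\theta_0)=\hJ(\hat\theta)'\h\xi_T .
\end{equation}
By consistency, \eqref{moments} and \eqref{W}, the matrix in brackets tends to $\h H$ in probability, and the right side tends to $\mathcal N\big(0,\mathbb E(\hW_t\Sigma\hW_t')\big)$ in distribution. Slutsky's lemma finishes the proof. \qed

\subsection{Proof of Theorem~\ref{mle}}

Let $\check\Phi$ and $\check\Sigma$ be the coefficient matrix and the residual covariance, with divisor $T$, in the unrestricted regression of $\h y_t$ on $\hz_{t-1}$. They are consistent by \eqref{moments} and the law of large numbers. Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $\Omega^{-1}\check\Sigma$. Since the residuals are orthogonal to the regressors,
\[
\ell(\theta,\Omega)-\log\det\check\Sigma-d=\sum_{j=1}^d(\lambda_j-1-\log\lambda_j)+\tr\Big[\Omega^{-1}\big(\Phi(\theta)-\check\Phi\big)\hat\Gamma\big(\Phi(\theta)-\check\Phi\big)'\Big].
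\]
Both terms on the right are nonnegative, and both are $o_p(1)$ at $(\theta_0,\Sigma)$. So both are $o_p(1)$ uniformly on the set where $\ell\le\ell(\theta_0,\Sigma)$. Uniformly on that set, the first term forces $\Omega\to\Sigma$ in probability, and the second then forces $\Phi(\theta)\to\Phi(\theta_0)$. The separable matrices are closed among the positive definite ones, as is seen by scaling $K-1$ of the factors to have trace one. Proposition~\ref{stable} now gives existence and consistency as before.

The normal equations for $\tilde\theta$ yield \eqref{exact} with $\hat\theta$, $\hat\Gamma\otimes\h I_d$ and $\h\xi_T$ replaced by $\tilde\theta$, $\hat\Gamma\otimes\tilde\Sigma^{-1}$ and $(\h I_{pd}\otimes\tilde\Sigma^{-1})\h\xi_T$. The right side is asymptotically normal with covariance $\hJ'(\Gamma\otimes\Sigma^{-1})\hJ=\mathbb E(\hW_t\Sigma^{-1}\hW_t')$. The matrix in brackets tends to $\tilde{\h H}$, which is positive definite by Proposition~\ref{jac}. The theorem follows. \qed

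\end{document}
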